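\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\cI}{\mathcal I}

\title{Optimal lag selection and stable estimation for multiple\\ autoregressive processes without a stability margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
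Panels of time series often consist of many short records. We consider $M$ independent Gaussian autoregressive processes with different coefficients, variances and lengths $n_m$, and with an unknown common lag $L_0$. We show that the lag is recovered exactly, with probability $1-\delta$, once the pooled signal $\sum_m n_m\beta_{m,L_0}^2$ exceeds a multiple of $\sqrt{M\log(L_0/\delta)}+\log(L_0/\delta)$. This rate is minimax optimal, and for large panels we determine the sharp constant. A convex program then yields fitted models that are stable for every data set and whose error has the minimax order, with no logarithmic factor and no $\beta$-min condition. It suffices that the lengths be polynomial in an upper bound on the lag and in $\log(1/\delta)$. They need not grow with $M$ or as the processes approach instability, and unit roots are allowed.
\end{abstract}

\noindent\emph{Keywords:} autoregressive process, lag selection, partial correlation, convex programming, stability, minimax rate.

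\section{Introduction}\label{sec:intro}

In economics, climatology and neuroscience, the same quantity is often recorded over time for a large number of units. The records have different lengths and different dynamics, but it is reasonable to expect their memory to have a common range. The natural model is a collection of $M$ autoregressive processes with a common lag $L_0$. One then wants to determine $L_0$ from all series together, to estimate the coefficients, and to obtain fitted models that are stable.

This problem was posed by \citet{CLS}, abbreviated CLvS below. Building on \citet{Nicholson} and \citet{Basu}, they study a hierarchical group lasso with a working lag $L\ge L_0$. They assume $\epsilon$-stability: on the unit disk, every reverse characteristic polynomial has modulus between $\epsilon$ and $1/\epsilon$. Their main result, Theorem~3.1, bounds the estimation error and the number of false discoveries, and asserts that the fitted models are stable with high probability. We strengthen all three conclusions, using a different estimator.

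Related work treats parts of the problem. For one series, the asymptotic theory of order selection covers arbitrary characteristic roots \citep{Nielsen} and a growing number of candidate orders \citep{Jirak}. In panels, the usual criteria can be inconsistent, and asymptotically valid alternatives were proposed by \citet{Lee} and \citet{Han}. For least squares there are finite-sample bounds that are optimal for strictly stable systems \citep{Jedra,Zhou}, and bounds with additional logarithmic factors that allow unit roots \citep{Simchowitz}. These take the order as given and do not ensure a stable fit. The Yule--Walker estimator is always stable. So is the projection estimator of \citet{Jongeneel}, whose error bound deteriorates as the spectral radius tends to one. We are not aware of an earlier result that gives the optimal signal strength for selecting a common lag in a heterogeneous panel.

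\paragraph{Current limitations and our contributions.}
Write $n_{\min}$ for the shortest length and $\delta$ for the error probability.

\begin{itemize}
\item[L1] The false discovery bound of CLvS exceeds $M^{3/2}L_0^2$ for unit noise variances, and it does not imply that the lag is found. Adding up approximate tests for the individual series does not solve the problem either. A fixed error in the null mean of each statistic is multiplied by $M$, whereas the sum fluctuates only by $\sqrt M$.

\item[C1] We construct statistics whose null distributions are known exactly. With probability $1-\delta$, the selected lag does not exceed $L_0$, and it equals $L_0$ if
\[
\sum_{m=1}^M n_m\beta_{m,L_0}^2\gtrsim\sqrt{M\log(L_0/\delta)}+\log(L_0/\delta).
\]
Thus coefficients of order $n_m^{-1/2}M^{-1/4}$ suffice, although no single series can detect them when $M$ is large. We prove a matching lower bound. For large panels, the sharp threshold over lags up to $L$ is $2\sqrt{M\log(L/\delta)}$.

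\item[L2] Once its constants are expanded, the bound of CLvS on the squared estimation error is at least of order $\epsilon^{-20}L^2L_0^2\,M\log(ML/\delta)/n_{\min}$.

\item[C2] For $\epsilon$-stable processes we obtain the order $\epsilon^{-2}\{ML_0+\log(1/\delta)\}/n_{\min}$. This follows from a bound that weights each series by its own length and is minimax optimal in $M$, $L_0$ and the lengths. The procedure uses neither $\epsilon$ nor the noise variances.

\item[L3] For distinct processes, the theorem of CLvS requires\footnote{As printed, that theorem also fixes $L$ by an equation that makes $n_{\min}$ proportional to $L\log(ML/\delta)$, which is incompatible with its lower bound on the sample size. We compare with the reading in which $L$ is any upper bound on $L_0$.}
\[
n_{\min}\gtrsim\epsilon^{-22}\,M\,L_0^2L^3\log(ML/\delta)\log(2L).
\]
Adding series therefore makes the requirement on every series more severe, and processes close to a unit root are excluded.

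\item[C3] Our fitted models are stable for every data set. For $L_0\ge1$, all our guarantees hold if
\[
n_{\min}\gtrsim L_0^2\,\{L+\log(1/\delta)\}^2\min\{L_0^2,\log^2(e/\epsilon)\}.
\]
This condition does not involve $M$ and stays bounded as $\epsilon\to0$. For lag selection alone and fixed $\delta$, lengths of order $L^3$ suffice.
\end{itemize}

Several ideas in the construction are classical. Conditioning on separating observations to obtain exact inference goes back to \citet{Ogawara} and \citet{Hannan}. It was developed for general autoregressions by \citet{Dufour}, which is the closest earlier method. That approach retains isolated observations as responses; we retain long blocks, so that almost no information is lost. The use of independent partial correlations to test the bandwidth of a precision matrix from independent replicates is due to \citet{Gabriel}; see also \citet{An}. Our convex program is parametrised by inverse autocovariances \citep{Cleveland}. Reading coefficients from a Cholesky factor is Bauer's method of spectral factorisation \citep[see][]{Youla}, and the stability of the result is akin to a theorem of \citet{Kleinman}. The fitted order is chosen by the method of \citet{Lepski}, and the lower bounds for the lag use the random-sign mixtures of \citet{Ingster}. What we add is the combination of these tools and an analysis that is uniform in $M$ and in the location of the roots.

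\subsection*{Organization of the paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} describes the model and the procedure, and states the main theorem. Section~\ref{sec:guar} establishes the guarantees for the lag, the coefficients and stability, followed by the lower bounds. Section~\ref{sec:alg} discusses computation and Section~\ref{sec:concl} concludes. The appendices contain the remaining proofs and the known results that we quote.

\section{Preliminaries}\label{sec:prelim}

\subsection{General notations}
\begin{itemize}
\item $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.
\item $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ are the Frobenius and operator norms.
\item $\int$ denotes integration over the unit circle with respect to normalised arc length, in the variable $\zeta$.
\item For a polynomial $b$, we put $\|b\|_\infty=\max_{|z|\le1}|b(z)|$ and $\|b\|_2=(\int|b|^2)^{1/2}$. The latter is the Euclidean norm of the coefficients.
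\item A centred random variable $V$ has \emph{variance proxy} $s$ if $\EE e^{tV}\le e^{st^2/2}$ for all real $t$.
\end{itemize}

\subsection{Notations for autoregressive processes}
An autoregressive model with coefficients $\beta_1,\dots,\beta_L$ has the reverse characteristic polynomial $b(z)=1-\sum_j\beta_jz^j$. The model, or the polynomial, is \emph{stable} if $b$ has no zero in the closed unit disk. It is \emph{$\epsilon$-stable} if $\epsilon\le|b|\le1/\epsilon$ on that disk. If $b$ has no zero in the open disk, factoring it into linear terms shows that
\begin{equation}\label{eq:crude}
1\le\|b\|_2\le\|b\|_\infty\le2^L.
\end{equation}

\begin{definition}[Symbols]
A \emph{symbol} of degree at most $l$ is a function $\vartheta(\zeta)=\sum_{|j|\le l}\vartheta_j\zeta^j$ with real $\vartheta_j=\vartheta_{-j}$; we set $\vartheta_j=0$ for $|j|>l$. The convex cone of such symbols that are nonnegative on the circle and not identically zero is denoted by $\cC_l$. For a given size $N$, we write $T(\vartheta)=(\vartheta_{i-j})_{i,j\in[N]}$.
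\end{definition}

Since $x^\top T(\vartheta)x=\int|\sum_jx_j\zeta^j|^2\vartheta$, the matrix $T(\vartheta)$ is positive definite for $\vartheta\in\cC_l$, and its operator norm is at most $\max\vartheta$.

\begin{definition}[Row polynomials]
For $\vartheta\in\cC_l$, write $T(\vartheta)=G^\top G$, where $G$ is lower triangular with positive diagonal. For $l<i\le N$, the $i$th \emph{row polynomial} is
\[
b_i[\vartheta](z)=\sum_{j=0}^{i-1}\frac{G_{i,i-j}}{G_{ii}}\,z^j .
\]
\end{definition}

Clearly $b_i[\vartheta](0)=1$. Lemma~\ref{lem:rows} shows that the degree is at most $l$.

\section{Statistical Model and Estimator}\label{sec:model}

\subsection{Statistical Model}\label{sec:statmodel}
We observe $M$ independent series $(X^m_1,\dots,X^m_{n_m})$, $m\in[M]$, such that
\begin{equation}\label{eq:model}
X^m_t=\beta_{m,1}X^m_{t-1}+\dots+\beta_{m,L_0}X^m_{t-L_0}+U^m_t,\qquad L_0<t\le n_m .
\end{equation}
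The $U^m_t$ are independent $\mathcal N(0,\sigma_m^2)$ variables with unknown $\sigma_m>0$. They are independent of the initial values $X^m_1,\dots,X^m_{L_0}$, whose distribution is arbitrary. We put $\beta_{m,j}=0$ for $j>L_0$ and write $\bbeta_m=(\beta_{m,j})_{j\ge1}$ and $a_m(z)=1-\sum_j\beta_{m,j}z^j$. The lag is $L_0=\max_m\deg a_m$, which may be zero.

We assume only that no $a_m$ has a zero in the \emph{open} unit disk. This covers the stationary model of CLvS as well as unit roots of any multiplicity. Define
\begin{equation}\label{eq:kappa}
\epsilon_m=\min_{|z|\le1}|a_m(z)|\in[0,1],\qquad
\kappa_m=L_0\min\{L_0,\log(e/\epsilon_m)\},\qquad
R=\sum_{m=1}^Mn_m\beta_{m,L_0}^2 ,
\end{equation}
where $\log(e/0)=\infty$, and the signal $R$ is used only when $L_0\ge1$. Note that $\kappa_m\le L_0^2$ in all cases.

\subsection{Estimation Pipeline}
The procedure takes an upper bound $L\ge\max\{L_0,1\}$, a level $\delta\in(0,1/4]$ and a tuning constant $A$. Put
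\begin{equation}\label{eq:blocks}
K_m=\big\lceil A\{L+\log(n_m/\delta)\}\big\rceil,\qquad
N_m=\Big\lfloor\frac{n_m-L}{K_m}\Big\rfloor-L,\qquad
\nu_m=K_m-2L .
\end{equation}

\begin{algo}[Lag selection and stable estimation]\label{alg}\leavevmode
\begin{enumerate}
\item \emph{Replicates.} Cut series $m$, from its beginning, into $K_m+1$ \emph{separators} of length $L$ alternating with $K_m$ \emph{cores} of length $N_m$, and discard the remainder. Let the $k$th row of $Y^\circ_m\in\mathbb R^{K_m\times N_m}$ be the $k$th core, and let the $k$th row of $B_m\in\mathbb R^{K_m\times2L}$ consist of the two adjacent separators. Using only $B_m$, choose $O_m\in\mathbb R^{\nu_m\times K_m}$ with orthonormal rows and $O_mB_m=0$. Set $Y_m=O_mY_m^\circ$.

\item \emph{Lag.} Let $y_1,\dots,y_{N_m}$ be the columns of $Y_m$. For $l\in[L]$ and $l<i\le N_m$, let $f_i$ and $g_i$ be the residuals of $y_i$ and $y_{i-l}$ after projection onto the span of $y_{i-l+1},\dots,y_{i-1}$. Put
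\[
\hat\rho_i=\frac{\langle f_i,g_i\rangle}{\|f_i\|_2\|g_i\|_2},\qquad
Z_{m,l}=\sqrt{\frac{\nu_m-l+1}{N_m-l}}\sum_{i=l+1}^{N_m}\hat\rho_i,\qquad
\tau_l=\log\frac{4l\log^2(el)}{\delta}.
\]
Let $\hat L_0$ be the largest $l\in[L]$ for which
\[
\sum_{m=1}^MZ_{m,l}^2>q_l:=M+2\sqrt{M\tau_l}+2\tau_l,
\]
and let $\hat L_0=0$ if there is none.

\item \emph{Convex programs.} With $S_m=Y_m^\top Y_m/\nu_m$, compute for $l=0,\dots,L$
\begin{equation}\label{eq:program}
\hat\theta_m^{(l)}=\operatorname*{argmin}_{\vartheta\in\cC_l}\big\{\tr(T(\vartheta)S_m)-\log\det T(\vartheta)\big\}.
\end{equation}
Among the polynomials $b_i[\hat\theta_m^{(l)}]$ with $i\in\cI_m=\{i:L<i\le N_m/2\}$, let $\hat a_m^{(l)}$ be one that is closest in $\|\cdot\|_2$ to their average.

\item \emph{Fitted order.} Put $w_m=\|\hat a_m^{(L)}\|_\infty$. For a tuple $b=(b_m)$ of polynomials, put $\|b\|_w^2=\sum_mn_m\|b_m\|_2^2/w_m^2$. Let $\tilde L$ be the smallest $k\in\{\hat L_0,\dots,L\}$ such that
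\begin{equation}\label{eq:lepski}
\|\hat a^{(k)}-\hat a^{(l)}\|_w^2\le A\{Ml+\log(1/\delta)\}\qquad\text{for all }k<l\le L .
\end{equation}
Return $\hat L_0$ and the coefficients $\hat\bbeta_m$ defined by $\hat a_m^{(\tilde L)}(z)=1-\sum_j\hat\beta_{m,j}z^j$.
\end{enumerate}
\end{algo}

Degenerate cases have probability zero. For definiteness, we set $\hat\rho_i=0$ if a residual vanishes and $\hat a_m^{(l)}=1$ if $Y_m=0$. Otherwise \eqref{eq:program} has a unique solution; see Section~\ref{sec:alg}. Step~4 protects the coefficient estimates when the last lag is too weak to be detected.

\begin{theorem}[Main Theorem]\label{thm:main}
There are absolute constants $A_0$ and $C$ with the following property. Let $A\ge A_0$ and suppose that
\begin{equation}\label{eq:N1}
n_m\ge AK_m(L+\kappa_m)\qquad\text{for all }m\in[M].
\end{equation}
Then the output of Algorithm~\ref{alg} satisfies the following.
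\begin{enumerate}
\item \emph{Estimation error.} If in addition
\begin{equation}\label{eq:N2}
n_m\ge K_m^2\kappa_m^2\qquad\text{for all }m\in[M],
\end{equation}
then, with probability at least $1-\delta$, we have $\hat L_0\le\tilde L\le L_0$ and
\begin{equation}\label{eq:rate}
\sum_{m=1}^M\frac{n_m}{\|a_m\|_\infty^2}\,\|\hat\bbeta_m-\bbeta_m\|_2^2\le CA\{ML_0+\log(1/\delta)\}.
\end{equation}
\item \emph{Lag selection.} We have $\PP(\hat L_0>L_0)\le\delta/2$. If $L_0\ge1$ and
\begin{equation}\label{eq:signal}
R\ge C\big\{\sqrt{M\log(L_0/\delta)}+\log(L_0/\delta)\big\},
\end{equation}
then $\PP(\hat L_0=L_0)\ge1-\delta$.
\item \emph{Stability.} All $M$ fitted models are stable, for every data set.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 is Theorem~\ref{thm:est}. Part 2 follows from Theorem~\ref{thm:lag} with $u=\log(8/\delta)$, because $\tau_{L_0}\le C\log(L_0/\delta)$. Part 3 follows from Theorem~\ref{thm:stab}.
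\end{proof}

\begin{remark}[On the lengths]
Take $A=A_0$. Since $\kappa_m\le L^2$, the term $\log n_m$ in $K_m$ affects only the constants. Condition~\eqref{eq:N1} holds if $n_m\ge C\{L+\log(1/\delta)\}(L+\kappa_m)$, and both conditions hold if $n_m\ge C\{L+\log(1/\delta)\}^2(1+\kappa_m)^2$. If no bound on the lag is available, one can take the largest $L$ for which the conditions hold with $L^2$ in place of $\kappa_m$. This choice depends only on the lengths and $\delta$, and it tends to infinity with $n_{\min}$.
\end{remark}

\begin{remark}[On false discoveries]
On the event in part 1, every estimated coefficient beyond lag $L_0$ is exactly zero. For any $\lambda>0$, the number of zero coefficients whose estimate exceeds $\lambda$ in modulus is then at most $\min\{ML_0,\lambda^{-2}\sum_m\|\hat\bbeta_m-\bbeta_m\|_2^2\}$.
\end{remark}

\section{Statistical Guarantees}\label{sec:guar}

Throughout, $A\ge A_0$ with $A_0$ a sufficiently large absolute constant. The constants $c,C$ do not depend on $A$. We drop the index $m$ when discussing a single series, and we write
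\[
\theta(\zeta)=|a(\zeta)|^2/\sigma^2\in\cC_{L_0}
\]
for its true symbol. Since $N\ge n/K-3L$, condition \eqref{eq:N1} implies
\begin{equation}\label{eq:sizes}
N\ge(1-3/A)\,n/K,\qquad N\ge A(L+\kappa)/2,\qquad \nu-L\ge(1-3/A)K,\qquad n\ge A^2 .
\end{equation}

\subsection{Independent replicates and row polynomials}
Step 1 of the algorithm turns each trajectory into an independent sample. No mixing argument is involved.

\begin{proposition}[Exact replicates]\label{prop:iid}
The $\nu$ rows of $Y$ are independent with distribution $\mathcal N(0,T(\theta)^{-1})$.
\end{proposition}

\begin{proof}
Let $n'=K(N+L)+L\le n$, and write $a(z)=\sum_j\mathrm a_jz^j$. Given the first separator, the other retained observations have a density proportional to
\[
\exp\Big\{-\frac1{2\sigma^2}\sum_{t=L+1}^{n'}\Big(\sum_j\mathrm a_jx_{t-j}\Big)^2\Big\}
=\exp\Big\{-\frac12\sum_{s,s'}\Theta_{ss'}x_sx_{s'}\Big\},
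\]
where $\Theta_{ss'}=\sigma^{-2}\sum_{t=L+1}^{n'}\mathrm a_{t-s}\mathrm a_{t-s'}$. A core time $s$ satisfies $L<s\le n'-L$. Hence the sum contains every $t$ with $\mathrm a_{t-s}\ne0$, and $\Theta_{ss'}=\theta_{s-s'}$ for all $s'$. This vanishes for $|s-s'|>L$, so a core interacts only with itself and its two adjacent separators, in the same way for every core.

Given all separators, the cores are therefore independent Gaussian vectors with precision matrix $T(\theta)$, and their means are a fixed linear function of the adjacent separators. That is, $Y^\circ=B\Phi+E$ for a deterministic matrix $\Phi$, where the rows of $E$ are conditionally independent $\mathcal N(0,T(\theta)^{-1})$ vectors. Thus $Y=OE$. The matrix $O$ is conditionally fixed and has orthonormal rows, which gives the claim.
\end{proof}

\begin{lemma}[Rows of the Cholesky factor]\label{lem:rows}
Let $\vartheta\in\cC_l$, $i\in[N]$ and $r=N-i$. Let $\varphi$ minimise $\int|\varphi|^2\vartheta$ among polynomials of degree at most $r$ with $\varphi(0)=1$. Then $\varphi$ has real coefficients $\varphi_k$, and
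\begin{equation}\label{eq:orth}
\int\bar\varphi\,\zeta^k\vartheta=0\quad(1\le k\le r),\qquad \int|\varphi|^2\vartheta=G_{ii}^2 .
\end{equation}
If $i>l$, then for every $j\ge0$ the coefficient of $z^j$ in $G_{ii}^2\,b_i[\vartheta]$ is
\begin{equation}\label{eq:coef}
\int\bar\varphi\,\bar\zeta^{\,j}\vartheta=\sum_{k=0}^r\varphi_k\vartheta_{j+k}.
\end{equation}
In particular, $b_i[\vartheta]$ has degree at most $l$, and its coefficient of $z^l$ is $\vartheta_l/G_{ii}^2$.
\end{lemma}

\begin{proof}
The matrix $G^{-\top}$ is upper triangular. Write its $i$th row as $G_{ii}^{-1}(0,\dots,0,\varphi_0,\dots,\varphi_r)$, so that $\varphi_0=1$. From $G=G^{-\top}T(\vartheta)$ we get
\[
G_{ii}G_{i,i-j}=\sum_k\varphi_k\vartheta_{j+k},\qquad -r\le j<i .
\]
The left side is zero for $j<0$ and equals $G_{ii}^2$ for $j=0$. This gives \eqref{eq:orth} for the polynomial $\sum_k\varphi_kz^k$, and the orthogonality relations identify it as the minimiser. The cases $0\le j<i$ give \eqref{eq:coef}. For $j\ge i>l$, both the coefficient and the sum in \eqref{eq:coef} vanish.
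\end{proof}

For the true symbol, Lemma~\ref{lem:rows} gives
\begin{equation}\label{eq:v}
G_{ii}^2=\frac{v_{N-i}}{\sigma^2},\qquad\text{where}\quad v_r=\min\{\|a\varphi\|_2^2:\ \varphi(0)=1,\ \deg\varphi\le r\}.
\end{equation}
So conditioning on a later separator divides the innovation variance by $v_r$. The next lemma shows that this effect is small once $r$ is large compared with $\kappa$, wherever the roots lie. It is the reason why no stability margin is needed. The proof is in Appendix~\ref{app:edge}.

\begin{lemma}[Bound on the edge effect]\label{lem:edge}
The sequence $v_r$ is nonincreasing, and $1\le v_r\le e^{6\kappa/r}$ for $r\ge1$. If $i>L$ and $r=N-i\ge L_0$, then
\[
\|b_i[\theta]-a\|_2\le(1+\sqrt{L_0})\,\|a\|_\infty\,(v_{r-L_0}-1).
\]
\end{lemma}

\subsection{Lag selection, false discoveries}
Fix $l\in[L]$ with $l\ge L_0$ and put $d=\nu-l+1\ge6$. For real $h$, let $\mu_h$ be the distribution on $(-1,1)$ with density proportional to $(1-x^2)^{(d-3)/2}e^{hx}$, and let $\psi(h)$ be its mean. Let $\cW$ be the $\sigma$-field generated by the inner products $\langle y_i,y_j\rangle$ with $|i-j|<l$. The norms of $f_i$ and $g_i$ are $\cW$-measurable. The following proposition is proved in Appendix~\ref{app:law}.

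\begin{proposition}[Exact law of the partial correlations]\label{prop:law}
Given $\cW$, the variables $\hat\rho_{l+1},\dots,\hat\rho_N$ are independent, and
\[
\hat\rho_i\sim\mu_{h_i},\qquad h_i=\beta_l\,\|f_i\|_2\|g_i\|_2/\sigma^2 .
\]
Moreover, with $\gamma=1/(d-3)$:
\begin{enumerate}
\item[(a)] $\psi(h)$ has the sign of $h$, and the second moment of $\mu_h$ is at least $1/d$;
\item[(b)] $\mu_0$ has variance proxy $1/d$, and every $\mu_h$, after centring, has variance proxy $\gamma$;
\item[(c)] if $\rho,\eta\in[0,1)$ and $|h|\ge(1-\eta)d\rho/(1-\rho^2)$, then $|\psi(h)|\ge(1-\eta)(1-\gamma)\rho$.
\end{enumerate}
\end{proposition}

\begin{theorem}[Guarantee for the lag]\label{thm:lag}
If all $N_m>L$, then $\PP(\hat L_0>L_0)\le\delta/2$. If \eqref{eq:N1} holds, $L_0\ge1$, $u>0$ and
\begin{equation}\label{eq:fine}
(1-CA^{-1/2})R\ge2\sqrt{M\tau_{L_0}}+C\big(\sqrt{Mu}+\tau_{L_0}+u\big),
\end{equation}
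then $\PP(\hat L_0<L_0)\le2e^{-u}+\delta/A$.
\end{theorem}

\begin{proof}
\emph{Step 1: no false lags.} For $l>L_0$, all $h_i$ vanish. By Proposition~\ref{prop:law}, each $Z_{m,l}$ is then centred with variance proxy $1$. With an independent standard normal variable $\chi$, this gives
\[
\EE e^{tZ_{m,l}^2}=\EE e^{\sqrt{2t}\,\chi Z_{m,l}}\le\EE e^{t\chi^2}=(1-2t)^{-1/2},\qquad0\le t<1/2 .
\]
The series are independent, so $\PP(\sum_mZ_{m,l}^2>q_l)\le e^{-\tau_l}$ by Lemma~\ref{lem:tails}(a). Finally $\sum_le^{-\tau_l}\le\delta/2$.

\emph{Step 2: the population partial correlations.} From now on $l=L_0$. Consider one series and one row of $Y$. Given the coordinates strictly between $i-l$ and $i$, let $s_i^2$ and $\tilde s_i^2$ be the conditional variances of coordinates $i$ and $i-l$, and let $\rho_i$ be their conditional correlation.

The $i$th row of $G$ describes the regression of coordinate $i$ on its predecessors, and by Lemma~\ref{lem:rows} only the last $l$ of them enter. The residual variance is $G_{ii}^{-2}$. The coefficient of coordinate $i-l$ is $-\theta_l/G_{ii}^2$, where $\theta_l=-\beta_l/\sigma^2$. Using \eqref{eq:v}, and the invariance of $T(\theta)$ under reversal of the coordinates, we find
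\[
s_i^2(1-\rho_i^2)=\frac{\sigma^2}{v_{N-i}},\qquad
\tilde s_i^2(1-\rho_i^2)=\frac{\sigma^2}{v_{i-l-1}},\qquad
\rho_i\frac{s_i}{\tilde s_i}=\frac{\beta_l}{v_{N-i}} .
\]
It follows that
\begin{equation}\label{eq:rho}
\rho_i=\frac{\beta_l}{\sqrt{v_{N-i}\,v_{i-l-1}}},\qquad
h_i=\frac{\rho_i}{1-\rho_i^2}\cdot\frac{\|f_i\|_2}{s_i}\cdot\frac{\|g_i\|_2}{\tilde s_i}.
\end{equation}

\emph{Step 3: the conditional mean for one series.} By Proposition~\ref{prop:law}(a),
\begin{equation}\label{eq:mean}
\EE[Z_l^2\mid\cW]\ge1+\frac d{N-l}\sum_{i\ne j}\psi(h_i)\psi(h_j).
\end{equation}
All $h_i$ have the sign of $\beta_l$, so every term of the sum is nonnegative.

The variables $\|f_i\|_2^2/s_i^2$ and $\|g_i\|_2^2/\tilde s_i^2$ are $\chi^2_d$ distributed. Let $\mathcal E\in\cW$ be the event that all of them are at least $(1-5A^{-1/2})d$. Since $d\ge K/2\ge\frac A2\log(n/\delta)$, Lemma~\ref{lem:tails}(a) and \eqref{eq:sizes} give
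\[
\PP(\mathcal E^c)\le2n(\delta/n)^3\le\delta/A^2 .
\]
By \eqref{eq:sizes}, at least $(1-CA^{-1/2})N$ indices $i$ satisfy $\min\{N-i,i-l-1\}\ge N/\sqrt A$. For these, Lemma~\ref{lem:edge} and \eqref{eq:rho} give
\[
|\rho_i|\ge e^{-6\kappa\sqrt A/N}|\beta_l|\ge(1-12A^{-1/2})|\beta_l| .
\]
On $\mathcal E$, Proposition~\ref{prop:law}(c) then yields $|\psi(h_i)|\ge(1-CA^{-1/2})|\beta_l|$ for the same indices. We keep only these indices in \eqref{eq:mean} and use $dN\ge(1-6/A)n$. The result is
\[
\EE[Z_l^2\mid\cW]\ge1+(1-CA^{-1/2})\,n\beta_l^2\,\mathbf 1_{\mathcal E}.
\]

\emph{Step 4: pooling.} By Markov's inequality, $\sum_mn_m\beta_{m,l}^2\mathbf 1_{\mathcal E_m^c}\le R/A$ with probability at least $1-\delta/A$. On this event,
\begin{equation}\label{eq:V}
V:=\sum_m\EE[Z_{m,l}^2\mid\cW_m]\ge M+(1-CA^{-1/2})R .
\end{equation}
Condition on $\cW_1,\dots,\cW_M$ and write $Z_{m,l}=z_m+e_m$, where $z_m$ is the conditional mean. The $e_m$ are independent and centred. Each has variance proxy $2$ by Proposition~\ref{prop:law}(b), and hence fourth moment at most $64$. Also $\sum_mz_m^2\le V$ and $M\le V$. With conditional expectations,
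\[
\sum_mZ_{m,l}^2-V=2\sum_mz_me_m+\sum_m(e_m^2-\EE e_m^2).
\]
The first term is below $-4\sqrt{Vu}$ with probability at most $e^{-u}$. By Lemma~\ref{lem:tails}(b), the second is below $-12\sqrt{Mu}$ with probability at most $e^{-u}$. Outside these events, $\sum_mZ_{m,l}^2\ge V-16\sqrt{Vu}$, which exceeds $q_l$ if $\sqrt V>\sqrt{q_l}+16\sqrt u$. Since $\sqrt{q_l}\le\sqrt M+\sqrt{2\tau_l}$,
\[
(\sqrt{q_l}+16\sqrt u)^2\le M+2\sqrt{M\tau_l}+C(\sqrt{Mu}+\tau_l+u).
\]
Thus \eqref{eq:fine} and \eqref{eq:V} give $\sum_mZ_{m,L_0}^2>q_{L_0}$, and so $\hat L_0\ge L_0$.
\end{proof}

\subsection{Estimation error of the parameters}
For one series, let $T(\theta)=G^\top G$ and $\hat\Sigma=GSG^\top$. By Proposition~\ref{prop:iid}, $\hat\Sigma$ is the sample second moment matrix of $\nu$ independent standard Gaussian vectors. Let $\mathcal V_l$ be the $(l+1)$-dimensional space of matrices $G^{-\top}T(\vartheta)G^{-1}$, with $\vartheta$ ranging over all symbols of degree at most $l$. The effective noise of \eqref{eq:program} is
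\[
\xi_l=\sup\big\{|\tr(\Delta(\hat\Sigma-I))|:\ \Delta\in\mathcal V_l,\ \|\Delta\|_F\le1\big\},
\]
and it is nondecreasing in $l$. Lemma~\ref{lem:tails}(c), applied on a $\frac12$-net of the unit sphere of $\mathcal V_l$ with at most $5^{l+1}$ points, gives
\begin{equation}\label{eq:noise}
\PP(\xi_l>t)\le2\cdot5^{l+1}e^{-c\nu t^2},\qquad0<t\le1 .
\end{equation}

\begin{proposition}[Error for one series]\label{prop:one}
Assume \eqref{eq:N1} and \eqref{eq:N2}. On the event $\Omega=\{\xi_L\le1/4\}$, we have $\frac12\|a\|_\infty\le w\le\frac32\|a\|_\infty$ and
\[
n\|\hat a^{(l)}-a\|_2^2\le C\|a\|_\infty^2(\nu\xi_l^2+L_0)\qquad\text{for }L_0\le l\le L .
\]
\end{proposition}

\begin{proof}
Write $\hat\theta=\hat\theta^{(l)}$ and $T(\hat\theta)=\hat G^\top\hat G$. Put $H=\hat GG^{-1}$, which is lower triangular with positive diagonal, and $\Delta=H^\top H-I\in\mathcal V_l$. Since $\theta$ is feasible in \eqref{eq:program},
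\[
\mathcal D:=\tr\Delta-\log\det(I+\Delta)\le-\tr(\Delta(\hat\Sigma-I))\le\xi_l\|\Delta\|_F .
\]
Applying $x-\log(1+x)\ge x^2/(2+2|x|)$ to the eigenvalues of $\Delta$ gives $\mathcal D\ge\|\Delta\|_F^2/(2+2\|\Delta\|_F)$. As $\xi_l\le1/4$, we obtain $\|\Delta\|_F\le4\xi_l$ and $\mathcal D\le4\xi_l^2$. On the other hand,
\[
\mathcal D=\sum_{i>j}H_{ij}^2+\sum_i(H_{ii}^2-1-2\log H_{ii})\ge\|H-I\|_F^2 .
\]
Hence $\|H-I\|_F^2\le4\xi_l^2\le1/4$, and in particular $H_{ii}\ge1/2$.

The rows of $\hat G=HG$ satisfy
\[
\frac{\hat G_{i\cdot}}{\hat G_{ii}}-\frac{G_{i\cdot}}{G_{ii}}=\frac1{H_{ii}G_{ii}}\sum_{j<i}H_{ij}G_{j\cdot}\,.
\]
Since $G_{ii}\ge1/\sigma$ and $\|G\|_{\op}\le\|a\|_\infty/\sigma$, it follows that
\begin{equation}\label{eq:stoch}
\sum_{i\in\cI}\|b_i[\hat\theta]-b_i[\theta]\|_2^2\le16\|a\|_\infty^2\xi_l^2 .
\end{equation}
By \eqref{eq:sizes}, we have $|\cI|\ge N/4$, and $N-i-L_0\ge N/4$ for $i\in\cI$. Lemma~\ref{lem:edge}, the bound $N\ge n/(2K)$ and \eqref{eq:N2} therefore give
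\begin{equation}\label{eq:bias}
\|b_i[\theta]-a\|_2^2\le C\|a\|_\infty^2L_0\kappa^2/N^2\le C\|a\|_\infty^2L_0/n,\qquad i\in\cI .
\end{equation}
Let $\bar b$ be the average of the $b_i[\hat\theta]$ over $\cI$. By the choice of $\hat a^{(l)}$,
\[
\|\hat a^{(l)}-a\|_2^2\le\frac2{|\cI|}\sum_{i\in\cI}\|b_i[\hat\theta]-\bar b\|_2^2+2\|\bar b-a\|_2^2=\frac2{|\cI|}\sum_{i\in\cI}\|b_i[\hat\theta]-a\|_2^2 .
\]
The error bound now follows from \eqref{eq:stoch}, \eqref{eq:bias} and $n/N\le4\nu$. Finally, by the Cauchy--Schwarz inequality and \eqref{eq:N1},
\[
\|\hat a^{(L)}-a\|_\infty^2\le L\|\hat a^{(L)}-a\|_2^2\le C\|a\|_\infty^2LK/n\le C\|a\|_\infty^2/A\le\|a\|_\infty^2/4 ,
\]
which proves the bounds on $w$.
\end{proof}

When $M$ is large, $\Omega_m$ fails for some of the series, so a union bound over $m$ is not available. Instead we use the fact that a stable fit cannot be arbitrarily wrong. This relies on Theorem~\ref{thm:stab}, whose proof needs only Lemma~\ref{lem:rows}.

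\begin{theorem}[Bound on the estimation error]\label{thm:est}
Assume \eqref{eq:N1} and \eqref{eq:N2}. With probability at least $1-\delta$, we have $\hat L_0\le\tilde L\le L_0$ and \eqref{eq:rate} holds.
\end{theorem}

\begin{proof}
By \eqref{eq:noise} and $\nu_m\ge K_m/2$, we have $\PP(\Omega_m^c)\le\delta/(4^{L+2}n_m)$. Markov's inequality shows that, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:bad}
\sum_m4^{L+1}n_m\mathbf 1_{\Omega_m^c}\le M .
\end{equation}
By Theorem~\ref{thm:stab} and \eqref{eq:crude}, we always have $\|\hat a_m^{(l)}-a_m\|_2^2\le4^{L+1}$, $w_m\ge1$ and $\|a_m\|_\infty\ge1$. So on the event \eqref{eq:bad}, the series for which $\Omega_m$ fails contribute at most $M$ to any $\|\hat a^{(l)}-a\|_w^2$, and at most $M$ to the left side of \eqref{eq:rate}.

By \eqref{eq:noise}, the independent variables $\nu_m\xi_{m,l}^2\mathbf 1_{\Omega_m}$ are stochastically dominated by $C(l+1+E_m)$, where the $E_m$ are independent standard exponential variables. A Chernoff bound gives $\PP(\sum_mE_m>2M+2u)\le e^{-u}$. Take $u=l+\log(8/\delta)$ and sum over $l\ge0$. Together with Proposition~\ref{prop:one}, this shows that, with probability at least $1-\delta/2$, both \eqref{eq:bad} and
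\begin{equation}\label{eq:alll}
\|\hat a^{(l)}-a\|_w^2\le C\{M(l+1)+\log(1/\delta)\}\qquad\text{for all }L_0\le l\le L
\end{equation}
hold. By Theorem~\ref{thm:lag}, we may also assume $\hat L_0\le L_0$, at the cost of a further $\delta/2$.

By \eqref{eq:alll} and the triangle inequality, $k=L_0$ satisfies \eqref{eq:lepski} when $A\ge A_0$. Hence $\tilde L\le L_0$. If $L_0=0$, the error is zero. Otherwise, \eqref{eq:lepski} and \eqref{eq:alll} with $l=L_0$ give
\[
\|\hat a^{(\tilde L)}-a\|_w^2\le CA\{ML_0+\log(1/\delta)\}.
\]
To obtain \eqref{eq:rate}, use $w_m\le\frac32\|a_m\|_\infty$ where $\Omega_m$ holds and \eqref{eq:bad} for the other series.
\end{proof}

\subsection{Stability of the estimated AR model}

\begin{theorem}[Stability guarantee]\label{thm:stab}
For every $\vartheta\in\cC_l$ and $l<i\le N$, the polynomial $b_i[\vartheta]$ is stable. In particular, every $\hat a_m^{(l)}$ is stable.
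\end{theorem}

\begin{proof}
Let $\varphi$ and $r$ be as in Lemma~\ref{lem:rows}, and let $|z|<1$. Summing \eqref{eq:coef} against $z^j$ gives
\[
G_{ii}^2\,b_i[\vartheta](z)=\int\frac{\bar\varphi\,\vartheta}{1-z\bar\zeta}\,.
\]
On the circle, the function
\[
\frac{\varphi(\zeta)-\varphi(z)}{1-z\bar\zeta}=\zeta\,\frac{\varphi(\zeta)-\varphi(z)}{\zeta-z}
\]
is a linear combination of $\zeta,\dots,\zeta^r$. By \eqref{eq:orth}, its integral against $\bar\varphi\vartheta$ vanishes. Therefore
\[
G_{ii}^2\,\varphi(z)\,b_i[\vartheta](z)=\int\frac{|\varphi|^2\vartheta}{1-z\bar\zeta}\,.
\]
Since $\operatorname{Re}(1-z\bar\zeta)^{-1}\ge1/2$ and $\int|\varphi|^2\vartheta=G_{ii}^2$, we get $\operatorname{Re}\{\varphi(z)b_i[\vartheta](z)\}\ge1/2$. By continuity this also holds for $|z|=1$, so $b_i[\vartheta]$ has no zero in the closed disk.
\end{proof}

\subsection{Optimality}
The lower bounds hold already for processes that are far from instability. Let $\mathcal P$ be the class of models \eqref{eq:model} with $L_0\le L$ in which all series are stationary and $\frac12$-stable, with $\sigma_m=1$. Let $\mathcal P(R_0)$ consist of those members for which either $L_0=0$ or $R\ge R_0$. The following theorem is proved in Appendix~\ref{app:lower}.

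\begin{theorem}[Lower bounds and the sharp threshold]\label{thm:lower}
Let $\delta\in(0,1/4]$ and $\tau=\log(L/\delta)$. There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item If $n_{\min}\ge\max\{2L,\tau\}$ and $R_0=c(\sqrt{M\tau}+\tau)$, then every lag estimator errs with probability greater than $\delta$ for some member of $\mathcal P(R_0)$.

\item Fix $\eta\in(0,1)$ and consider a sequence of problems in which
\[
\tau\to\infty,\qquad \frac M\tau\to\infty,\qquad\frac{n_{\min}}{L^2\{L+\log(1/\delta)\}}\to\infty .
\]
\begin{enumerate}
\item With a suitable $A\to\infty$, Algorithm~\ref{alg} has $\PP(\hat L_0>L_0)\le\delta$ for all models of Section~\ref{sec:statmodel} with $L_0\le L$. Moreover, $\PP(\hat L_0<L_0)\to0$ uniformly over those with $R\ge2(1+\eta)\sqrt{M\tau}$.
\item Let $R_0=2(1-\eta)\sqrt{M\tau}$. Every estimator $\check L$ with $\PP(\check L>L_0)\le\delta$ on $\mathcal P(R_0)$ has $\inf_{\mathcal P(R_0)}\PP(\check L=L_0)\to0$.
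\end{enumerate}

\item Let $1\le L_0\le L$ and $n_{\min}\ge L_0^2$. For every estimator $(\check\bbeta_m)$, there is a member of $\mathcal P$ with lag $L_0$ under which
\[
\PP\Big(\sum_mn_m\|\check\bbeta_m-\bbeta_m\|_2^2\ge cML_0\Big)\ge\frac18 .
\]
\end{enumerate}
\end{theorem}

Part 1 matches \eqref{eq:signal} in the worst case over $L_0\le L$, and part 3 matches \eqref{eq:rate} for fixed $\delta<1/8$. Part 2 places no upper limit on $M$ in terms of the lengths.

\section{Algorithmic Aspects}\label{sec:alg}
Steps 1 and 2 of Algorithm~\ref{alg} require only orthogonal projections. For Step 3, suppose that $S\ne0$. Then $\tr(T(\vartheta)S)>0$ on $\cC_l$, and by compactness this term is bounded below by a positive multiple of the norm of $\vartheta$. The objective of \eqref{eq:program} therefore tends to infinity as $\vartheta$ tends to zero or to infinity. It is strictly convex, so the minimiser exists and is unique.

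By the Fej\'er--Riesz theorem, a symbol of degree at most $l$ is nonnegative if and only if $\vartheta_j=\sum_kQ_{k,k+j}$ for a positive semidefinite matrix $Q$ of size $l+1$. Thus \eqref{eq:program} is a standard log-determinant program, to which interior-point methods apply. The programs for different series are separate. Theorem~\ref{thm:stab} holds at every feasible point, so a solver that is stopped early at such a point still returns a stable model.

\section{Conclusion}\label{sec:concl}
A common lag can be selected at the optimal pooled signal strength from arbitrarily many series of bounded length, whatever their distance from instability. The same data reduction gives stable fitted models with minimax optimal error.

Some questions remain open. We do not claim that the length conditions \eqref{eq:N1} and \eqref{eq:N2} are optimal; for one series with a fixed margin, least squares needs a length that is only nearly linear in $L$. Our lower bound for estimation does not address the factor $\|a_m\|_\infty^2$, and we have not computed a numerical value for $A_0$. Finally, Propositions~\ref{prop:iid} and~\ref{prop:law} use Gaussianity in an essential way.

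\appendix

\section{Proof of Lemma~\ref{lem:edge}}\label{app:edge}
Monotonicity is clear, and $v_r\ge|a(0)\varphi(0)|^2=1$. If $a=1$, then $v_r=1$. Otherwise write $a(z)=\prod_{j=1}^p(1-\alpha_jz)$ with $1\le p\le L_0$ and $0<|\alpha_j|\le1$.

\emph{A bound without a margin.} Let $k=\lfloor r/p\rfloor+1$, and let $P$ be the polynomial of Lemma~\ref{lem:LSV} of degree at most $k$. Each $P(\alpha_jz)$ is divisible by $1-\alpha_jz$. Hence $\prod_jP(\alpha_jz)=a(z)\varphi(z)$ with $\varphi(0)=1$ and $\deg\varphi\le p(k-1)\le r$. Consequently
\[
v_r\le\|P\|_\infty^{2p}\le e^{6p/k}\le e^{6p^2/r}.
\]

\emph{A bound with a margin.} Suppose that $\epsilon=\min_{|z|\le1}|a(z)|>0$, so that all $|\alpha_j|<1$. By \eqref{eq:v}, the Toeplitz determinant of size $r+1$ with symbol $|a|^2$ equals $v_0v_1\cdots v_r$. It is nondecreasing in $r$ and at least $v_r^{r+1}$. The function $\log|a|^2$ has mean zero and Fourier coefficients $-k^{-1}\sum_j\alpha_j^k$ for $k\ge1$. Lemma~\ref{lem:szego} gives
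\[
v_r^{r+1}\le\exp\Big\{\sum_{k\ge1}\frac1k\Big|\sum_j\alpha_j^k\Big|^2\Big\}
=\prod_{i,j}\frac1{1-\alpha_i\bar\alpha_j}=\prod_j\frac1{a(\bar\alpha_j)}\le\epsilon^{-p}.
\]
The two bounds together give $v_r\le e^{6\kappa/r}$.

\emph{The row polynomials.} Let $F=a\varphi$ and $\tilde F=a\tilde\varphi$ attain $v_r$ and $v_{r-L_0}$, respectively. Both have constant term $1$, so $\|F-1\|_2^2=v_r-1$ and $\|\tilde F-1\|_2^2=v_{r-L_0}-1$. For $1\le k\le L_0$, the polynomial $z^k\tilde\varphi$ is a combination of $z,\dots,z^r$. Writing $F_k$ for the coefficients of $F$, we get from \eqref{eq:orth}
\[
0=\langle F,z^k\tilde F\rangle=F_k+\langle F-1,z^k(\tilde F-1)\rangle ,
\]
with inner products in $L^2$ of the circle. Thus $|F_k|\le v_{r-L_0}-1$.

By \eqref{eq:coef} and \eqref{eq:v}, the coefficient of $z^j$ in $v_rb_i[\theta]$ is $\int a\bar F\bar\zeta^{\,j}$. Since $\deg a\le L_0$, only $F_0,\dots,F_{L_0}$ contribute. Hence $v_rb_i[\theta]-a$ is obtained from $a\sum_{k=1}^{L_0}F_k\bar\zeta^{\,k}$ by deleting the negative powers of $\zeta$, and
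\[
\|v_rb_i[\theta]-a\|_2\le\|a\|_\infty\sqrt{L_0}\,(v_{r-L_0}-1).
\]
The claim follows from $\|b_i[\theta]-a\|_2\le\|v_rb_i[\theta]-a\|_2+(v_r-1)\|a\|_2$.\qed

\section{Proof of Proposition~\ref{prop:law}}\label{app:law}
\emph{The standard Gaussian case.} Let $\mathbb Q$ be the law under which $Y$ has independent standard normal entries. Let $W_i$ collect the inner products $\langle y_i,y_j\rangle$ with $\max\{1,i-l+1\}\le j\le i$, so that $W_1,\dots,W_N$ generate $\cW$.

Condition on $y_1,\dots,y_{i-1}$. By rotation invariance, the law of $W_i$ depends only on the Gram matrix of the $y_j$ with $\max\{1,i-l+1\}\le j<i$. This matrix is a function of $W_1,\dots,W_{i-1}$. For $i>l$, the vector $W_i$ is determined by the projection $y_i-f_i$ and by $\|f_i\|_2$. The direction $f_i/\|f_i\|_2$ is independent of these two quantities, and it is uniform on the unit sphere of a $d$-dimensional space that contains $g_i$. So $\hat\rho_i$ is conditionally independent of $W_i$ and has the law of one coordinate of a uniform point on that sphere, which is $\mu_0$.

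Multiplying these conditional laws over $i$ shows that, under $\mathbb Q$, the $\hat\rho_i$ are independent with law $\mu_0$ and jointly independent of $\cW$.

\emph{Change of measure.} By Proposition~\ref{prop:iid}, the density of $Y$ with respect to $\mathbb Q$ is proportional to
\[
\exp\Big\{-\frac12\sum_{i,j}(\theta_{i-j}-\mathbf 1_{i=j})\langle y_i,y_j\rangle\Big\}.
\]
Since $l\ge L_0$, we have $\theta_j=0$ for $j>l$ and $\theta_l=-\beta_l/\sigma^2$. Moreover,
\[
\langle y_i,y_{i-l}\rangle=\langle y_i-f_i,\,y_{i-l}-g_i\rangle+\|f_i\|_2\|g_i\|_2\,\hat\rho_i ,
\]
and the first term on the right is $\cW$-measurable. The density is therefore a $\cW$-measurable factor times $\prod_i\exp(h_i\hat\rho_i)$. This proves the statement on the conditional law.

\emph{Properties of $\mu_h$.} Write $\EE_h$ for expectation when $x\sim\mu_h$.

(a) The function $\psi$ is odd, and its derivative is a variance. Furthermore,
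\[
\EE_hx^2=\frac{\EE_0[x^2\cosh(hx)]}{\EE_0\cosh(hx)}\ge\EE_0x^2=\frac1d ,
\]
because $x^2$ and $\cosh(hx)$ are both nondecreasing in $|x|$.

(b) The odd moments of $\mu_0$ vanish, and
\[
\EE_0x^{2k}=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le\frac{(2k-1)!!}{d^k}.
\]
This gives the first assertion. For every $h$, the negative logarithm of the density of $\mu_h$ has second derivative at least $d-3$. By Lemma~\ref{lem:tails}(d), the variance of $\mu_h$ is at most $\gamma$. The second derivative of $t\mapsto\log\EE_he^{tx}$ is the variance of $\mu_{h+t}$, which gives the second assertion.

(c) By symmetry, let $h\ge0$. Integrating the derivative of $(1-x^2)^{(d-1)/2}e^{hx}$ over $(-1,1)$ gives
\[
(d-1)\psi(h)=h\,\EE_h(1-x^2)\ge h\{1-\gamma-\psi(h)^2\}.
\]
If $\psi(h)^2>(1-\gamma)\rho^2$, the claim is immediate. Otherwise the right side is at least $h(1-\gamma)(1-\rho^2)\ge(1-\eta)(1-\gamma)d\rho$, and the claim follows.\qed

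\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\emph{Part 2(a).} The assumption on the lengths implies that $\min_mn_m/[L^2\{L+\log(n_m/\delta)\}]\to\infty$. We can therefore let $A\to\infty$ so slowly that \eqref{eq:N1} holds with $L^2$ in place of $\kappa_m$. Since $\tau_{L_0}\le\tau_L=(1+o(1))\tau$, the claim follows from Theorem~\ref{thm:lag} with $u=\sqrt\tau$.

\emph{A mixture.} For parts 1 and 2(b), let $\PP_0$ be the model in which all series are standard white noise. We may assume that $\PP_0(\check L>0)\le\delta$. Then $\PP_0(\check L=l)\le e^{-\tau}$ for some $l\in[L]$. Put $s=R_0/M$ and $\lambda_m=\sqrt{s/n_m}$. We have $\lambda_m\le1/8$ in part 1 if $c$ is small, and eventually in part 2.

Let $\PP_l$ be the uniform mixture, over independent signs, of the stationary models $X^m_t=\pm\lambda_mX^m_{t-l}+U^m_t$. All of them belong to $\mathcal P(R_0)$. The density of $\PP_l$ with respect to $\PP_0$ is $\Lambda=\prod_m\Lambda_m$. Dropping the index $m$ on the right, we have
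\[
\Lambda_m=(1-s/n)^{l/2}e^{-sQ/2}\cosh(\sqrt s\,J),\qquad
J=\frac1{\sqrt n}\sum_{t=l+1}^nX_tX_{t-l},\qquad Q=\frac1n\sum_{t=l+1}^{n-l}X_t^2 .
\]
For $0<t\le1$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\PP_l(\check L=l)\le\big(e^{-t\tau}\,\EE_0\Lambda^{1+t}\big)^{1/(1+t)} .
\end{equation}

Under $\PP_0$, the variable $\sqrt nJ$ is a Gaussian quadratic form. Its matrix has trace zero, operator norm at most $1$ and squared Frobenius norm $(n-l)/2$. Hence $\EE_0e^{yJ}\le e^{y^2}$ for $|y|\le\sqrt n/4$, and
\[
\EE_0\Lambda_m^2\le\EE_0\cosh(2\sqrt sJ)\le e^{4s}.
\]
Each moment of $Q$ is bounded uniformly in $n$ and $l$. With the exponential moment bound for $J$, Taylor's formula shows that, for $s$ below an absolute constant,
\begin{equation}\label{eq:taylor}
\Big\|\Lambda_m-1-\frac s2\Big(J^2-Q-\frac ln\Big)\Big\|_{L^3(\PP_0)}\le Cs^2,\qquad\|\Lambda_m-1\|_{L^3(\PP_0)}\le Cs .
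\end{equation}

\emph{Part 1.} Since $\EE_0\Lambda_m=1$, the last two displays give $\log\EE_0\Lambda_m^2\le C\min\{s,s^2\}$. Thus
\[
\log\EE_0\Lambda^2\le C\min\{R_0,R_0^2/M\}\le\tau/2
\]
if $c$ is small. Now \eqref{eq:holder} with $t=1$ yields $\PP_l(\check L=l)\le e^{-\tau/4}\le\delta^{1/4}<1-\delta$. The same bound holds for some component of the mixture.

\emph{Part 2(b).} Here $s\to0$, and $l/n_m\to0$ uniformly in $m$. The variance of $J$ tends to $1$ and its fourth cumulant is $O(1/n)$. Also $Q+l/n\to1$ in $L^2(\PP_0)$. Hence $\EE_0(J^2-Q-l/n)^2\to2$, and \eqref{eq:taylor} gives $\EE_0(\Lambda_m-1)^2=(1+o(1))s^2/2$ uniformly in $m$. For $y\ge-1$,
\[
(1+y)^{1+\eta}\le1+(1+\eta)y+\tfrac12\eta(1+\eta)y^2+C|y|^3 .
\]
Taking $y=\Lambda_m-1$, we obtain
\[
\log\EE_0\Lambda^{1+\eta}\le(1+o(1))\,\eta(1+\eta)\frac{Ms^2}4=(1+o(1))\,\eta(1+\eta)(1-\eta)^2\tau .
\]
As $(1+\eta)(1-\eta)^2<1$, the right side of \eqref{eq:holder} with $t=\eta$ tends to zero.

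\emph{Part 3.} We use Assouad's argument. Consider the stationary models with $\beta_{m,j}=\pm c_1/\sqrt{n_m}$ for $j\in[L_0]$, where $c_1\le1/2$ is a small constant. Since $n_m\ge L_0^2$, we have $1/2\le|a_m|\le3/2$ on the disk, so these models belong to $\mathcal P$.

Changing one sign in series $m$ multiplies its spectral density by a function that is uniformly within $Cc_1/\sqrt{n_m}$ of $1$. The $n_m$ relative eigenvalues of the two covariance matrices are then equally close to $1$. So the Kullback--Leibler divergence is at most $Cc_1^2$, and by Pinsker's inequality the total variation distance is at most $1/2$ for small $c_1$.

Under uniformly random signs, any estimator therefore gets each sign wrong with probability at least $1/4$. The number of wrong signs lies in $[0,ML_0]$ and has mean at least $ML_0/4$, so it is at least $ML_0/8$ with probability at least $1/8$. Each wrong sign contributes at least $c_1^2$ to the loss.\qed

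\section{Some known results used in the proofs}\label{app:known}

The first result solves an extremal problem of Hal\'asz.

\begin{lemma}[\citealp{LSV}]\label{lem:LSV}
For every $k\ge1$, there is a polynomial $P$ of degree at most $k$ with $P(0)=1$, $P(1)=0$ and
\[
\|P\|_\infty=\Big(\cos\frac{\pi}{2k+2}\Big)^{-(k+1)}\le e^{3/k}.
\]
\end{lemma}

The second is the strong Szeg\H o theorem; see \citet[Chapter~6]{Simon}.

\begin{lemma}[Strong Szeg\H o theorem]\label{lem:szego}
Let $\vartheta$ be a strictly positive symbol, and let $c_k$ be the Fourier coefficients of $\log\vartheta$. If $c_0=0$, then $\det T(\vartheta)\to\exp(\sum_{k\ge1}k|c_k|^2)$ as $N\to\infty$.
\end{lemma}

\begin{lemma}[Concentration inequalities]\label{lem:tails}\leavevmode
\begin{enumerate}
\item[(a)] If $\EE e^{tV}\le(1-2t)^{-M/2}$ for $0\le t<1/2$, then $\PP(V>M+2\sqrt{Mu}+2u)\le e^{-u}$ for $u>0$. Also, $\PP(\chi^2_d\le(1-\eta)d)\le e^{-d\eta^2/4}$ for $\eta>0$.
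\item[(b)] If $V_1,\dots,V_M$ are independent and nonnegative, then for $t>0$,
\[
\PP\Big(\sum_m(V_m-\EE V_m)\le-t\Big)\le\exp\Big(-\frac{t^2}{2\sum_m\EE V_m^2}\Big).
\]
\item[(c)] Let $\hat\Sigma$ be the sample second moment matrix of $\nu$ independent standard Gaussian vectors, and let $\Delta$ be symmetric with $\|\Delta\|_F\le1$. Then $\PP(|\tr(\Delta(\hat\Sigma-I))|>t)\le2e^{-c\nu t^2}$ for $0<t\le1$.
\item[(d)] A probability density $e^{-\phi}$ on an interval, with $\phi''\ge k>0$, has variance at most $1/k$.
\end{enumerate}
\end{lemma}

Part (a) is Lemma~1 of \citet{Laurent}, whose proof of the upper tail uses only the stated bound on the moment generating function. Part (b) is the Chernoff bound based on $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Part (c) is a case of the Hanson--Wright inequality \citep[Theorem~6.2.1]{Vershynin}. Part (d) is due to \citet{Brascamp}.

\end{document}
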